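# The Square Root Law of Information-Geometric Optimization Holds for Log-Concave Mutations but Can Fail for Heavy-Tailed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

With Gaussian mutations and standardized fitness as utility, the information-geometric optimization (IGO) flow solves the $N$-dimensional ellipsoid model with time constant $\sqrt{N/2}$. This paper asks how much can be gained by changing the mutation distribution, given a utility of variance at most one. For regular families of log-concave densities, the time constant is at least $\sqrt N/2$, and the constant is asymptotically sharp. Beyond log-concavity the square root law can fail. Student mutations with $\nu$ degrees of freedom and a full scatter matrix are analyzed for a class of increasing convex functions of the standardized fitness. For large $N$ and $N^{2/3}\le\nu\le N$, the time constant is proven to be of exact order $\sqrt\nu$, for every ellipsoid and every initial state. The choice $\nu=N^{2/3}$ thus yields a cube root law. If the initial scatter matrix is proportional to the inverse Hessian, a large fixed $\nu$ even yields a time constant bounded independently of $N$. All results concern the continuous-time infinite population model. No normal approximation of the fitness is used.

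**Keywords**

Convergence Rate, Evolution Strategies, Heavy-Tailed Mutations, Information Geometry, Log-Concavity

## 1 Introduction

The IGO framework of Ollivier et al. (2017) turns a smooth family of probability distributions into an optimization flow. It does not say which family to take. In real-valued search spaces, convergence theory has concentrated on Gaussians. Glasmachers (2012) and Akimoto et al. (2012) treated the isotropic flow. Akimoto (2012) proved that a related natural gradient algorithm learns the inverse Hessian. Recently, Kimura and Akimoto (2026) proved convergence of discrete-time IGO with full covariance on quadratics, under an assumption on the condition numbers along the trajectory.

The dependence on the dimension was exposed by Beyer (2014). He solved the Gaussian flow asymptotically for the locally standardized fitness and found the time constant $\sqrt{N/2}$, whatever the Hessian. He left open whether this square root law signals a general lower bound for IGO. His result suggests a question that does not seem to have been studied: *can another mutation distribution change the order of the time constant?*

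The available evidence points to a negative answer. Rudolph (1997) found the same order of local convergence for Gaussian and spherical Cauchy mutations in simple evolutionary algorithms. Heavy tails have been built into natural evolution strategies (Schaul et al., 2011), and Guilmeau et al. (2025) proved quantile improvement for an algorithm with Student proposals. None of these works establishes a better dependence on $N$.

It will be shown that the answer is negative for regular log-concave families, which gain at most a factor of $\sqrt2$. In general it is positive. The main result concerns the Student family with $N^{2/3}$ degrees of freedom and a suitably convex function of the standardized fitness. For large $N$, its flow has a time constant of order $N^{1/3}$ on every ellipsoid and from every initial state. The square root law is therefore not a general lower bound for IGO flows.

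A heavy-tailed distribution centered exactly at the optimizer can easily contract fast. The difficulty is that the mean must keep pace, and with Beyer's linear utility it fails to do so. A convex utility stretches the distribution in the direction in which the mean lags behind. Such stretching is familiar from Gaussian truncation selection on linear functions (Beyer, 2014; Kimura and Akimoto, 2026). Here it has to be controlled along the entire trajectory. This is done by a Lyapunov function whose trace and determinant terms are reminiscent of the quasi-Newton analysis of Byrd and Nocedal (1989).

Section 2 fixes the setting and treats log-concave families. Section 3 derives the Student flow and its basic estimates. Section 4 proves the faster rates, and Sect. 5 discusses their scope.

## 2 The IGO Flow and Its Time Constant

### 2.1 Fixing the Unit of Time

Consider the maximization of the ellipsoid model $f(x)=a^{\mathrm T}x-x^{\mathrm T}Qx$ on $\mathbb R^N$, with $Q$ symmetric positive definite. Let $\hat x$ be the optimizer and
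$$\ell(x):=f(\hat x)-f(x)=(x-\hat x)^{\mathrm T}Q(x-\hat x).$$
Under the current search density $p(x|\theta)$, put
$$J:=\mathrm E[\ell],\qquad \sigma^2:=\mathrm{Var}[\ell],\qquad y:=(J-\ell)/\sigma. \tag{1}$$
Thus $y$ is the locally standardized fitness of Beyer (2014, Eq. (86)). For a utility $W(x|\theta)$ and the Fisher matrix $\mathcal I$, the IGO flow is
$$\frac{\mathrm d\theta}{\mathrm dt}=\mathcal I^{-1}(\theta)\,\mathrm E[W\,\nabla_\theta\ln p]. \tag{2}$$
Let $\Pi$ be the orthogonal projection in $L^2(p)$ onto the span of the components of $\nabla_\theta\ln p$. Then (2) gives, for a fixed function $g$,
$$\partial_t\ln p=\Pi W,\qquad \frac{\mathrm d}{\mathrm dt}\mathrm E[g]=\mathrm{Cov}[g,\Pi W]=\mathrm{Cov}[\Pi g,W]. \tag{3}$$

Multiplying $W$ by a constant merely rescales time. Different flows are therefore compared under the normalization
$$\mathrm{Var}[W]\le1. \tag{4}$$
The flow then has at most unit speed in the Fisher metric. Beyer's utility $W=y$ satisfies (4). So does any fixed square-integrable rank weighting, after a rescaling that does not depend on $N$. (The dimension-free rates of Akimoto (2012) use steps whose Fisher length grows like $\sqrt N$.)

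The *time constant* $\tau$ of a trajectory is defined by
$$\frac1\tau:=\liminf_{t\to\infty}\frac{-\ln J(t)}{t}. \tag{5}$$
For Gaussians and $W=y$, Theorem 3 of Beyer (2014) gives $\tau=\sqrt{N/2}$.

### 2.2 A Speed Limit for Log-Concave Families

Every log-concave density $p$ on $\mathbb R^N$ satisfies $\mathrm{Var}_{x\sim p}[\ln p(x)]\le N$. This bound is due to Nguyen and to Wang; see Fradelizi et al. (2016). It limits the rate at which the entropy $h(t):=-\mathrm E[\ln p]$ can fall. Speed limits of this Cramér–Rao type, including one for the entropy of Gaussians, appear in Ito and Dechant (2020). Call a trajectory *regular* if $h$ may be differentiated under the integral sign.

**Theorem 1 (Square root law).** *Let a regular IGO trajectory consist of log-concave densities, and let the utility satisfy (4). Then*
$$J(t)\ge\frac{N(\det Q)^{1/N}}{2\pi\mathrm e}\,\mathrm e^{2h(0)/N}\,\mathrm e^{-2t/\sqrt N},\qquad\text{hence}\qquad\boxed{\tau\ge\tfrac12\sqrt N.} \tag{6}$$
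*The constant $\frac12$ is asymptotically sharp as $N\to\infty$.*

*Proof.* By (3) and Cauchy–Schwarz, $\mathrm dh/\mathrm dt=-\mathrm{Cov}[\ln p,\Pi W]\ge-\sqrt N$. Let $\Sigma$ be the covariance matrix of $p$. Gaussians maximize entropy for given covariance, so $(\det\Sigma)^{1/N}\ge\mathrm e^{2h/N}/(2\pi\mathrm e)$. Together with $J\ge\mathrm{Tr}[Q\Sigma]\ge N(\det Q\det\Sigma)^{1/N}$, this proves (6).

For sharpness take $p\propto\exp(-|C^{-1/2}(x-m)|)$ with parameters $(m,C)$. Let $W=y$, $Q=I$, $m=\hat x$ and $C=s^2I$. By rotational symmetry, only $s$ changes. The variable $r=|x-\hat x|/s$ is Gamma distributed with shape $N$, and the score of $\ln s$ is $r-N$. One has
$$\mathrm{Var}[r]=N,\qquad\mathrm{Cov}[r,r^2]=2N(N+1),\qquad\mathrm{Var}[r^2]=N(N+1)(4N+6).$$
Since $J\propto s^2$ and $\mathrm d\ln s/\mathrm dt=\mathrm{Cov}[y,r]/N$, it follows that $\tau=\frac12\sqrt{N(N+3/2)/(N+1)}$. □

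## 3 On the Dynamics of IGO with Student Mutations

### 3.1 Derivation of the Differential Equations

The Student family with $\nu$ degrees of freedom, mean $m$ and scatter matrix $C$ generates offspring by
$$x=m+v,\qquad v=\omega^{-1/2}C^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I),\qquad\omega\sim\chi^2_\nu/\nu, \tag{7}$$
where $\xi$ and $\omega$ are independent. The flow adapts $(m,C)$, and $\nu$ stays fixed. From now on, $64\le\nu\le N$.

The utility is $W=\psi(y)$, where $\psi$ is twice continuously differentiable and, for some $\delta>0$,
$$\tfrac12\le\psi'\le1,\qquad0\le\psi''\le1,\qquad\psi''\ge\delta\ \text{ on }[-2,2]. \tag{8}$$
An example is $\psi(y)=(3y+\sqrt{1+y^2})/4$, with $\delta=1/45$. Such utilities always prefer better fitness values. They satisfy (4) because $\psi$ is 1-Lipschitz. The letters $c$ and $K$ denote positive constants that depend only on $\delta$ and may change from line to line.

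The flow commutes with affine changes of coordinates. In all calculations one may therefore take $Q=I$ and $\hat x=0$. Write $z:=m-\hat x$, $T:=\mathrm{Tr}\,C$, and
$$\alpha:=\mathrm E[\omega^{-1}]=\frac{\nu}{\nu-2},\qquad\beta:=\mathrm E[\omega^{-2}]=\alpha^2\,\frac{\nu-2}{\nu-4}.$$
Expanding $\ell=|z|^2+2z^{\mathrm T}v+|v|^2$ gives
$$J=|z|^2+\alpha T,\qquad\sigma^2=4\alpha\,z^{\mathrm T}Cz+2\beta\,\mathrm{Tr}[C^2]+\frac{2\alpha^2T^2}{\nu-4}. \tag{9}$$

The Fisher metric of the Student family is known (Lange et al., 1989). A tangent vector $(u,\,C^{1/2}YC^{1/2})$ has squared length
$$\frac1k\left(u^{\mathrm T}C^{-1}u+\frac12\mathrm{Tr}[Y^2]-\frac{(\mathrm{Tr}\,Y)^2}{2(\nu+N)}\right),\qquad k:=\frac{\nu+N+2}{\nu+N}. \tag{10}$$
For a function $g$, put $G:=\mathrm E[\omega^{-1}\nabla^2g]$. Given $\omega$, the offspring is Gaussian with covariance $C/\omega$. The ordinary gradient of $\mathrm E[g]$ with respect to $(m,C)$ is therefore $(\mathrm E[\nabla g],\,G/2)$. Inverting (10) yields the natural gradient
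$$k\left(C\,\mathrm E[\nabla g],\ \ CGC+\frac{\mathrm{Tr}[CG]}{\nu}\,C\right). \tag{11}$$
Its squared length is
$$\|\Pi g\|^2=k\left(\mathrm E[\nabla g]^{\mathrm T}C\,\mathrm E[\nabla g]+\frac12\mathrm{Tr}[(CG)^2]+\frac{(\mathrm{Tr}[CG])^2}{2\nu}\right). \tag{12}$$

Now take $g=W$, holding $J$ and $\sigma$ fixed as (2) requires. Then $G=D-\Theta I$, where
$$\Theta:=\frac2\sigma\,\mathrm E\!\left[\frac{\psi'(y)}\omega\right],\qquad D:=\frac4{\sigma^2}\,\mathrm E\!\left[\frac{\psi''(y)}\omega\,xx^{\mathrm T}\right]. \tag{13}$$
Put $\mu:=\mathrm{Tr}[CD]-\Theta T$, and let a dot denote $k^{-1}\mathrm d/\mathrm dt$. Since $1\le k\le65/64$, every decay bound proved for dotted derivatives also holds in the original time. The exact IGO system reads
$$\dot z=-\frac2\sigma\,C\,\mathrm E[\psi'(y)\,x], \tag{14a}$$
$$(C^{-1})^{\textstyle\cdot}=\Theta I-D-\frac\mu\nu\,C^{-1}. \tag{14b}$$
For $\psi(y)=y$ and $\nu\to\infty$, this reduces to Eq. (93) of Beyer (2014).

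### 3.2 Basic Estimates

Two quantities measure how far the distribution is from the optimizer:
$$X:=J/\sigma,\qquad U:=z^{\mathrm T}C^{-1}z.$$

**Lemma 1 (Pointwise estimates).** *Assume (8) and put $\eta:=\delta/64$. At every state:*

*(a) $1/\sigma\le\Theta\le3/\sigma$, $\;D\succeq0$, $\;\mu\le\mathrm{Tr}[CD]\le2$, and $\mathrm{Tr}\,D\le5J/\sigma^2$.*

*(b) $-1/X\le(\ln J)^{\textstyle\cdot}\le-1/(5X)$.*

*(c) $\dot U\le2-z^{\mathrm T}Dz-\mu U/\nu$.*

*(d) If $X\ge2\sqrt\nu$, then $|z|^2\ge J/2$ and $z^{\mathrm T}Dz\ge\eta X^2$.*

*Only (d) uses $\delta>0$.*

*Proof.* (a) This follows from (8), (13) and two consequences of (9):
$$\mathrm E[\omega^{-1}x^{\mathrm T}Cx]=\alpha z^{\mathrm T}Cz+\beta\,\mathrm{Tr}[C^2]\le\frac{\sigma^2}2,\qquad\mathrm E[\omega^{-1}|x|^2]=\alpha|z|^2+\beta T\le\frac{\nu}{\nu-4}J.$$

(b) The lower bound follows from (3) and (4). For the upper bound, (12) gives
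$$\|\Pi\ell\|^2=k\big(4z^{\mathrm T}Cz+2\alpha^2\mathrm{Tr}[C^2]+2\alpha^2T^2/\nu\big).$$
A termwise comparison with (9) shows that $\|\Pi\ell\|^2\ge(1-4/\nu)\sigma^2$. Hence $\|\ell-J-\Pi\ell\|\le2\sigma/\sqrt\nu\le\sigma/4$. Moreover,
$$\mathrm{Cov}[\ell,W]=-\sigma\,\mathrm E\big[y(\psi(y)-\psi(0))\big]\le-\sigma/2.$$
By (3), $\mathrm dJ/\mathrm dt\le-\sigma/4$, and so $\dot J\le-\sigma/5$.

(c) From (14),
$$\dot U=\Big(\Theta-\frac4\sigma\mathrm E[\psi']\Big)|z|^2-\frac4\sigma\mathrm E[\psi'\,z^{\mathrm T}v]-z^{\mathrm T}Dz-\frac\mu\nu U.$$
The first term is nonpositive because $\mathrm E|\omega^{-1}-1|\le\sqrt{\beta-2\alpha+1}\le\frac12\le\mathrm E[\psi']$. The second is at most 2 because $\mathrm E[(z^{\mathrm T}v)^2]=\alpha z^{\mathrm T}Cz\le\sigma^2/4$.

(d) By (9), $\alpha T\le\sigma\sqrt\nu\le J/2$. Hence $|z|^2\ge J/2\ge2\sigma$. By the Chebyshev and Markov inequalities, each of the events $|y|>2$, $|z^{\mathrm T}v|>\sigma$ and $\omega>4$ has probability at most $1/4$. Outside their union, $\psi''(y)/\omega\ge\delta/4$ and $z^{\mathrm T}x\ge|z|^2/2\ge J/4$. Thus
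$$z^{\mathrm T}Dz\ge\frac4{\sigma^2}\cdot\frac14\cdot\frac\delta4\cdot\frac{J^2}{16}=\eta X^2.\qquad\square$$

**Lemma 2 (Existence and speed limit).** *Assume (8), with $\delta=0$ allowed. From every initial state, the flow has a unique solution for all $t\ge0$, and $\tau\ge\sqrt\nu/3$.*

*Proof.* The Student score and its parameter derivatives are bounded in $x$, locally uniformly in $(m,C)$. The vector field (2) is therefore continuously differentiable.

Equations (4) and (12), together with $\mathrm{Tr}[(CG)^2]\ge\mu^2/N$, give $k\mu^2(1/N+1/\nu)\le2$. Hence
$$\frac1N\left|\frac{\mathrm d}{\mathrm dt}\ln\det C\right|=k|\mu|\Big(\frac1N+\frac1\nu\Big)\le\sqrt{2k\Big(\frac1N+\frac1\nu\Big)}\le\frac3{\sqrt\nu}. \tag{15}$$
Since $J$ decreases, $z$ and $C$ are bounded. By (15), $C$ cannot become singular in finite time. The solution is thus global. The bound on $\tau$ follows from (15) and $J\ge N(\det C)^{1/N}$. □

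### 3.3 Discussion: Heavy Tails Alone Do Not Suffice

Lemma 2 leaves room for a time constant of order $\sqrt\nu$. The linear utility does not attain it.

**Proposition 1 (Sublinear convergence).** *Let $W=y$, let $C(0)$ be proportional to $Q^{-1}$, and let $m(0)\ne\hat x$. Then $J$ decays at most polynomially fast along the Student flow.*

*Proof.* Here $D=0$ and $\Theta=2\alpha/\sigma$. Thus $C=sI$ at all times, and (14) becomes
$$\dot z=-\frac{2s}\sigma z,\qquad(\ln s)^{\textstyle\cdot}=-\frac{2s}\sigma\,\frac{\nu+N}{\nu-2}.$$
Hence $|z|^2$ is proportional to $s^\gamma$, with $\gamma=2(\nu-2)/(\nu+N)<1$. Since $\sigma\ge2|z|\sqrt s$, the derivative of $s^{-(1-\gamma)/2}$ is bounded. Therefore $J\ge s\ge\mathrm{const}\cdot(1+t)^{-2/(1-\gamma)}$. □

The scale outruns the mean, so that $X\to\infty$. By Lemma 1(b), fast convergence follows if $X$ can be kept at order $\sqrt\nu$. Lemma 1(d) provides a restoring force at just this level.

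## 4 Beyond the Square Root Law

### 4.1 Measuring the Stretching

Along a given trajectory, let $R(t)$ solve (14b) without the stretching term $D$:
$$(R^{-1})^{\textstyle\cdot}=\Theta I-\frac\mu\nu R^{-1},\qquad0\prec R(0)\preceq C(0). \tag{16}$$
The coefficients $\Theta$ and $\mu$ are those of the actual trajectory. The matrix $R(0)$ will be chosen later. Let $\kappa$ be an upper bound for its condition number.

The solution $R^{-1}(t)$ is a positive multiple of $R^{-1}(0)$ plus a nonnegative multiple of $I$. Its condition number thus stays at most $\kappa$. Put
$$\varphi:=\lambda_{\min}(R),\qquad q:=\Theta\varphi,\qquad F:=J/\varphi,\qquad M:=\varphi\,(R^{-1}-C^{-1}).$$
Equations (14b) and (16) give
$$(\ln\varphi)^{\textstyle\cdot}=-q+\mu/\nu,\qquad\dot M=-qM+\varphi D. \tag{17}$$
Since $M(0)\succeq0$ and $D\succeq0$, one has $M\succeq0$ at all times. That is, $C\succeq R\succeq\varphi I$. Together with Lemma 1(a) and $\sigma\ge T/\sqrt\nu$, this yields
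$$N+U\le F,\qquad\frac XF\le q\le\frac{3X}F,\qquad X\le\sqrt\nu\,\frac FN. \tag{18}$$

The stretching is measured by two nonnegative quantities,
$$\Psi:=\mathrm{Tr}\,M,\qquad\Delta:=\ln\det C-\ln\det R.$$
Roughly, $\Psi$ counts the stretched directions and $\Delta$ measures the volume gained. By (17) and Lemma 1(a),
$$\dot\Psi\le\frac{5X^2}F-q\Psi,\qquad\dot\Delta=\mu+\Theta\,\mathrm{Tr}\,R\le\mu+\kappa Nq. \tag{19}$$

The eigenvalues $g_i$ of $R^{-1/2}CR^{-1/2}$ lie in $[1,F]$. They satisfy $\sum_i(1-1/g_i)=\mathrm{Tr}[RM]/\varphi\le\kappa\Psi$. The inequality $\ln g\le(1-1/g)(1+\ln g)$, which is equivalent to $\ln g\le g-1$, now gives
$$\Delta\le\kappa\Psi\,(1+\ln F). \tag{20}$$

### 4.2 The General Ellipsoid Model

Assume $N^{2/3}\le\nu\le N$, so that $n:=N/\nu$ lies in $[1,\sqrt\nu]$. Define
$$H:=\ln\frac FN+\ln\Big(1+\frac UN\Big)+\frac{2\Delta}\nu. \tag{21}$$
All three terms are nonnegative. The first two are pushed upward when the scale contracts, that is, when $\mu<0$. The third compensates for this. Indeed, Lemma 1(b,c), (17) and (19) give
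$$\dot H\le-\frac1{5X}+q-\frac\mu\nu+\frac{2-z^{\mathrm T}Dz-\mu U/\nu}{N+U}+\frac{2\mu}\nu+2\kappa nq.$$
The terms containing $\mu$ add up to $\mu n/(N+U)$. As $\mu\le2$,
$$\dot H\le-\frac1{5X}+3\kappa nq+\frac{4n-z^{\mathrm T}Dz}{N+U}. \tag{22}$$

Fix the constants
$$A:=\frac{36\kappa}\eta,\qquad B:=180\kappa A^2,\qquad\Psi_*:=\frac{240\kappa}\eta\sqrt\nu,\qquad L_*:=1+2\ln B,$$
and suppose that $N$ is so large that
$$480\,\kappa^2\big(1+\ln(BN)\big)\le\eta N^{1/3}. \tag{23}$$
Since $N^{1/3}\le\sqrt\nu$ and $\ln B\ge5$, this also implies $\sqrt\nu\ge80A$. The Lyapunov function is
$$L:=H+\frac\eta{20}\max(\Psi-\Psi_*,\,0). \tag{24}$$
It is locally Lipschitz in time. Almost everywhere, the derivative of the maximum equals $\dot\Psi$ if $\Psi>\Psi_*$ and vanishes otherwise.

**Lemma 3 (Drift).** *Assume $N^{2/3}\le\nu\le N$, (8) and (23). Then $\dot L\le-1/(10X)$ at almost every time at which $L>L_*$.*

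*Proof.* If $\Psi\le\Psi_*$ and $F\le BN$, then (18), (20) and (23) give
$$L\le2\ln B+2\kappa\Psi_*\big(1+\ln(BN)\big)/\nu\le L_*.$$
One may therefore assume that $\Psi>\Psi_*$ or $F>BN$.

*Case 1: $X\ge A\sqrt\nu$.* Lemma 1(d) applies, and $4n\le4\sqrt\nu\le\eta X^2/2$. By (18), the last term in (22) is at most $-\eta X^2/(2F)$. Furthermore,
$$3\kappa nq\le\frac{9\kappa\sqrt\nu\,X}F\le\frac{9\kappa X^2}{AF}=\frac{\eta X^2}{4F}.$$
By (19), the second term of (24) contributes at most $\eta X^2/(4F)$ as well. Hence $\dot L\le-1/(5X)$.

*Case 2: $X<A\sqrt\nu$.* Now $80X\le\nu$, so the last term in (22) is at most $4/\nu\le1/(20X)$. Thus
$$\dot H\le-\frac3{20X}+3\kappa nq.$$
If $\Psi>\Psi_*$, then (18) and (19) give
$$\frac\eta{20}\dot\Psi\le\frac\eta{20}\,q\,(5X-\Psi_*)\le-3\kappa\sqrt\nu\,q\le-3\kappa nq,$$
and so $\dot L\le-3/(20X)$. If $\Psi\le\Psi_*$, then $F>BN$, and
$$3\kappa nq\le\frac{9\kappa X}{B\nu}\le\frac{9\kappa A^2}{BX}=\frac1{20X}.$$
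In this case $\dot L=\dot H\le-1/(10X)$. □

This leads to the main result.

**Theorem 2 (Time constant of the Student flow).** *Consider the IGO flow with Student mutations (7), $N^{2/3}\le\nu\le N$, and a utility satisfying (8).*

*(a) Let $N\ge N_0(\delta)$. For every positive definite $Q$ and every initial state,*
$$\boxed{\tfrac13\sqrt\nu\le\tau\le K\sqrt\nu.} \tag{25}$$
*In particular, $\nu=N^{2/3}$ yields a time constant of exact order $N^{1/3}$.*

*(b) Let $N\ge N_0(\delta,\kappa)$. Suppose that $Q^{1/2}C(0)Q^{1/2}$ has condition number at most $\kappa$ and that $\ell(m(0))\le\kappa\,\mathrm{Tr}[QC(0)]$. Then, for all $t\ge0$,*
$$J(t)\le J(0)\exp\Big(-\frac{c\,t}{\kappa^6\sqrt\nu}\Big). \tag{26}$$

*Proof.* Choose $N_0$ so that (23) holds for all $N\ge N_0$. By (18) and (21), $X\le\sqrt\nu\,\mathrm e^L$. Lemma 3 then gives $(\mathrm e^L)^{\textstyle\cdot}\le-1/(10\sqrt\nu)$ almost everywhere on $\{L>L_*\}$. Consequently $L\le L_*$ from some finite time $t_0$ on, and $t_0=0$ if $L(0)\le L_*$. For $t\ge t_0$ one has $X\le\mathrm eB^2\sqrt\nu$, and Lemma 1(b) yields
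$$\frac{\mathrm d}{\mathrm dt}\ln J\le-\frac1{5\mathrm eB^2\sqrt\nu}=-\frac c{\kappa^6\sqrt\nu}. \tag{27}$$

For (a), take $R(0)=\lambda_{\min}(C(0))\,I$, so that $\kappa=1$ whatever $C(0)$ is. Then (27) and Lemma 2 give (25).

For (b), take $R(0)=C(0)$. Then $\Psi(0)=\Delta(0)=0$ and $F(0)\le(\kappa+\alpha)\kappa N\le BN$. Hence $L(0)\le L_*$, and (27) holds from the start. □

Part (b) shows that the gain is not confined to the limit $t\to\infty$. For bounded $\kappa$ and $\nu=N^{2/3}$, already the first halving of $J$ takes time $O(N^{1/3})$.

### 4.3 The Sphere Model

The assumption $\nu\ge N^{2/3}$ can be dropped if the initial scatter matrix matches the ellipsoid. This covers the usual setting of the sphere model with isotropic initial mutations.

**Theorem 3 (Dimension-free time constant).** *Assume (8) and $\nu_0(\delta)\le\nu\le N$. Let $C(0)=s_0Q^{-1}$, and let $m(0)$ be arbitrary. Then the Student flow satisfies, for all $t\ge0$,*
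$$J(t)\le J(0)\Big(\frac{J(0)}{s_0}\Big)^{1/\nu}\exp\Big(-\frac{c\,t}{\nu^{3/2}}\Big). \tag{28}$$
*For fixed $\nu$, the time constant is thus bounded independently of $N$.*

*Proof.* Choose a unit vector $u$ such that $z(0)$ is a multiple of $u$. The flow commutes with the orthogonal maps that fix $u$. By uniqueness, $z$ remains a multiple of $u$, and
$$C=\lambda\,uu^{\mathrm T}+s\,(I-uu^{\mathrm T}),\qquad D=D_1uu^{\mathrm T}+D_2(I-uu^{\mathrm T}).$$
Put $S:=(N-1)s$ and $b:=\Theta S/\nu$. Equation (9) and Lemma 1(a) give
$$\Theta\lambda\le3,\qquad b\le3/\sqrt\nu,\qquad\Theta s\le2b,\qquad\lambda D_1+SD_2\le2,\qquad\sigma\le2J.$$
In particular, $\mu/\nu=-b+O(1/\nu)$ and $sD_2=O(1/\nu)$, with absolute implied constants. Equation (14b) becomes
$$(\ln\lambda)^{\textstyle\cdot}=\lambda D_1-\Theta\lambda-b+O(1/\nu),\qquad(\ln S)^{\textstyle\cdot}=-\Theta s-b+O(1/\nu). \tag{29}$$
Define
$$\rho:=\frac{S^2}{\nu\lambda J},\qquad V:=\ln\frac J\lambda+2\ln(1+\rho)\ \ge0.$$
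The logarithmic derivatives of $\lambda$, $S$ and $J$ are bounded by absolute constants. Hence $\dot V\le K_1$ at all times, for an absolute constant $K_1\ge1$.

Suppose that $X\ge\nu$. Lemma 1(d) gives $\sigma^2\ge4\lambda|z|^2\ge2\lambda J$. Thus $\Theta\lambda\le3/(2X)=O(1/\nu)$. Also $(\ln J)^{\textstyle\cdot}=O(1/\nu)$, by Lemma 1(b). From (29),
$$\big(\ln(J/\lambda)\big)^{\textstyle\cdot}=-\lambda D_1+b+O(1/\nu),\qquad(\ln\rho)^{\textstyle\cdot}\le-b+O(1/\nu),$$
and therefore
$$\dot V\le-\lambda D_1+b\,\frac{1-\rho}{1+\rho}+O(1/\nu). \tag{30}$$
By (9), $\sigma^2\le K(\lambda J+S^2/\nu)=K\lambda J(1+\rho)$. Lemma 1(a,d) then yields
$$\lambda D_1\ge\frac{\eta\lambda J}{\sigma^2}\ge\frac c{1+\rho},\qquad b\ge\frac S{\nu\sigma}\ge\frac c{\sqrt\nu}\sqrt{\frac\rho{1+\rho}}.$$
If $\rho\ge3$, the second term in (30) is at most $-c/\sqrt\nu$. If $\rho<3$, the first term is at most $-c$, while the second is at most $3/\sqrt\nu$. For $\nu\ge\nu_0(\delta)$, it follows that $\dot V\le-c/\sqrt\nu$ whenever $X\ge\nu$.

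If $X<\nu$, then $(\ln J)^{\textstyle\cdot}\le-1/(5\nu)$ by Lemma 1(b). In both regimes,
$$\Big(\ln J+\frac V{10K_1\nu}\Big)^{\textstyle\cdot}\le-c\,\nu^{-3/2}.$$
Finally, $J(0)/s_0\ge N$ and $\rho(0)\le N/\nu$ imply $V(0)\le3\ln(J(0)/s_0)$. Integrating and using $V\ge0$ gives (28). □

### 4.4 The Shape of the Scatter Matrix

In Beyer's solution, the covariance matrix becomes proportional to $Q^{-1}$. For $\nu\ll N$, the fast flow must give up this property.

**Proposition 2 (Persistent anisotropy).** *Under the assumptions of Theorem 2(a), let $m(0)\ne\hat x$. Then*
$$\liminf_{t\to\infty}\frac1t\int_0^t\frac{\lambda_{\max}(QC)}{\mathrm{Tr}[QC]/N}\,\mathrm dt'\ \ge\ c\,\frac N\nu. \tag{31}$$

*Proof.* Write $\lambda:=\lambda_{\max}(C)$. Replacing $v$ by $-v$ preserves the distribution and changes $y$ by $4z^{\mathrm T}v/\sigma$. Since $0\le\psi''\le1$, every unit vector $u$ satisfies
$$\big|\mathrm E[\psi'(y)\,u^{\mathrm T}v]\big|\le\frac2\sigma\,\mathrm E\big[|z^{\mathrm T}v|\,|u^{\mathrm T}v|\big]\le\frac{2\alpha\lambda}\sigma|z|\le2|z|.$$
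By (14a), $|\dot z|\le6\lambda|z|/\sigma\le6\sqrt\nu\,(\lambda/T)\,|z|$. Hence
$$J(t)\ge|z(t)|^2\ge|z(0)|^2\exp\Big(-12k\sqrt\nu\int_0^t\frac\lambda T\,\mathrm dt'\Big).$$
Comparison with $\tau\le K\sqrt\nu$ proves (31). □

For $\nu=N^{2/3}$, the largest eigenvalue of $QC$ thus exceeds the mean eigenvalue by a factor of at least $cN^{1/3}$ on time average.

## 5 Conclusions

At bounded utility variance, the square root law holds for all regular log-concave families, but it is not a consequence of the IGO principle. Student mutations with a utility satisfying (8) reach order $N^{1/3}$ on all ellipsoids, and order one on the sphere from an isotropic start. Three effects cooperate. The heavy tail allows the scale to contract quickly. The convexity of the utility prevents the stagnation seen in Proposition 1. A lasting departure from the inverse Hessian lets the mean keep pace.

These results concern flow time, which bounds the Fisher length of the trajectory. They say nothing about the number of fitness evaluations that a finite population needs. The constants in Theorem 2 are very large, so no advantage at practical dimensions is claimed. The transient in part (a) depends on $N$ and on the initial state.

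Two questions remain. The first is whether an exponent below $1/3$ can be attained on all ellipsoids from all initial states. The second concerns ranking. Theorem 1 covers rank weights, whereas Theorems 2 and 3 use convexity of the utility in the fitness value. Exact rank weights lack this property, and extending the faster rates to them would need a substitute for the inequality $D\succeq0$.

## References

Akimoto, Y. (2012). Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. In *Proc. GECCO 2012*, pages 1293–1300.

Akimoto, Y., Auger, A., and Hansen, N. (2012). Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. In *PPSN XII*, pages 42–51.

Beyer, H.-G. (2014). Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry. *Evolutionary Computation*, 22(4):679–709. Revised version 2020.

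Byrd, R. H. and Nocedal, J. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26(3):727–739.

Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, pages 45–60. Birkhäuser.

Glasmachers, T. (2012). Convergence of the IGO-flow of isotropic Gaussian distributions on convex quadratic problems. In *PPSN XII*, pages 1–10.

Guilmeau, T., Chouzenoux, E., and Elvira, V. (2025). A divergence-based condition to ensure quantile improvement in black-box global optimization. *IEEE Transactions on Evolutionary Computation*, 29(4):1017–1028.

Ito, S. and Dechant, A. (2020). Stochastic time evolution, information geometry, and the Cramér–Rao bound. *Physical Review X*, 10:021056.

Kimura, R. and Akimoto, Y. (2026). Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.

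Lange, K. L., Little, R. J. A., and Taylor, J. M. G. (1989). Robust statistical modeling using the $t$ distribution. *Journal of the American Statistical Association*, 84(408):881–896.

Ollivier, Y., Arnold, L., Auger, A., and Hansen, N. (2017). Information-geometric optimization algorithms: A unifying picture via invariance principles. *Journal of Machine Learning Research*, 18(18):1–65.

Rudolph, G. (1997). Local convergence rates of simple evolutionary algorithms with Cauchy mutations. *IEEE Transactions on Evolutionary Computation*, 1(4):249–258.

Schaul, T., Glasmachers, T., and Schmidhuber, J. (2011). High dimensions and heavy tails for natural evolution strategies. In *Proc. GECCO 2011*, pages 845–852.
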